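\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Probability of Maintaining Coverage of a Circle Using Lazy Agents Under Uniformly Random, Local Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A lazy agent on a circle covers an arc whose length is the circumference divided by the number of agents it knows of. Vickery and Paranjape introduced $N$ such agents sequentially and exhibited sequences of pairwise interactions that lose coverage once $N$ reaches a small threshold. This paper determines how likely coverage is to survive when the interactions are random. We start from their configuration and draw each interaction uniformly from the ordered pairs of agents whose arcs touch. We extend their update to every such pair: both agents pool their knowledge and resize, the first keeps its center, and the second moves next to it without changing sides. For all sufficiently large $N$, the probability that coverage is never lost is $\exp(-\Theta(N^{4/3}))$. Thus every sufficiently large lazy team can reach an equipartition with no interruption of coverage, but the chance that it does so decays faster than exponentially. We also prove that the loss is temporary: the agents reach an exact equipartition almost surely, in polynomial expected time.

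\section{Introduction}
A team of robots that watches a region must divide the region among its members. When communication is limited to chance encounters, the division is revised by two robots at a time, neither of which need know the size of the team. Vickery and Paranjape \cite{VP} showed that this can open a gap in coverage if the robots are lazy, meaning that each accepts only what it believes to be its fair share. They regard encounters as random, but their examples are hand-picked sequences of encounters. Such examples do not tell us whether failure is exceptional, typical, or unavoidable. This leads to the following question: {\it when lazy agents meet at random, what is the probability that they never lose coverage, and is it even positive for a large team?} For their circular domain and order of entry, and a uniformly random version of their interactions, we determine the logarithm of this probability up to a constant factor.

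\subsection{Overview of the literature}
Distributed coverage control through Voronoi partitions was developed in \cite{CMKB}. Algorithms that need only pairwise communication appear in \cite{BCF} for continuous domains and in \cite{DCFB} for graphs, with convergence results for random encounters. In these algorithms, two agents divide the union of their regions, so coverage holds by construction.

The lazy agents of \cite{VP} have no such invariant. One sequence of interactions in that paper produces an equipartition for $N\le6$ and a gap for $N=7$. Another produces an equipartition for $N\le4$ and a gap for $N=5$. Larger teams are examined numerically along prescribed sequences. We know of no earlier estimate for random sequences in this model, nor of a sequence of these moves that takes a large team to an equipartition without a gap.

Our analysis uses a zero-range process \cite{Spitzer} with quadratic jump rates. Large deviations of zero-range processes on the hydrodynamic scale are studied in \cite{BKL} and, for superlinear rates and vanishing particle size, in \cite{GH}. The event considered here is decided on a much shorter time scale and involves agents of many lengths, so those results do not apply. Traveling waves are known to be an efficient way of producing an atypical current \cite{BD,CGP}, and our lower bound is in that spirit. Exponential martingales are a standard tool in this area \cite{KOV}, as is the use of a Green's function energy to control occupation numbers \cite{SU}. Our recovery argument, in which particles wander until they find a vacancy, follows internal diffusion limited aggregation \cite{LBG}; see \cite{BS} for a related process on a cycle. The proofs below are self-contained.

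\subsection{Contribution}
Let $P_N$ be the probability that coverage is never lost in the random model of Sec.~\ref{sec:prelim}. Our main result, Theorem~\ref{thm:main}, is that
\[
\exp(-CN^{4/3})\le P_N\le\exp(-cN^{4/3})
\]
for absolute constants $c,C>0$ and all sufficiently large $N$. In particular, there is no team size beyond which every sequence of interactions fails.

The exponent has a heuristic explanation. Give the circle circumference $N$, and let each touching pair meet at a constant rate. While the circle is covered, knowledge of $N$ keeps spreading, and it shrinks the arcs. Delaying this spread for a time $T$ has probability about $e^{-T}$. During the delay, order $N$ agents must travel a distance of order $N$. They travel faster in a crowd, because crowded agents meet more often. A convoy of width $w$ generates $N^2/w$ meetings per unit time. Holding it together takes a bias of $1/w$ in each meeting, at a cost of $1/w^2$ in log-probability, and a bias of that order carries it around the circle in time $w^2$. The total cost $w^2+N^2/w$ is smallest when $w$ is of order $N^{2/3}$.

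Theorem~\ref{thm:recover} describes a typical run of the same model. The agents reach an exact equipartition almost surely, in polynomial expected time. For large $N$, with high probability, some point is uncovered during all but an $O(1/N)$ fraction of the time before they do so.

Sec.~\ref{sec:prelim} defines the model. Sec.~\ref{sec:main} proves the bounds on $P_N$, and Sec.~\ref{sec:recover} treats recovery.

\section{Preliminaries}\label{sec:prelim}
Throughout, $N\ge3$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line. The constants in $O(\cdot)$ are also independent of $N$.

\subsection{Lazy agents on a circle}
We scale the domain to $Q=\mathbb{R}/N\mathbb{Z}$ and call the direction of increasing coordinate {\em right}.

\begin{defn}
Agent $i\in\{1,\dots,N\}$ has a {\em center} $x_i\in Q$ and a {\em count} $n_i\le N$, the number of agents it knows of. It covers the closed arc of {\em length} $\ell_i=N/n_i$ centered at $x_i$. It is {\em informed} if $n_i=N$. Two agents {\em touch} if their arcs intersect. A configuration is {\em covered} if the union of the arcs is $Q$, and it is an {\em equipartition} if it is covered and all agents are informed.
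\end{defn}

In an equipartition, $N$ unit arcs cover $Q$, so the centers are equally spaced.

\subsection{Sequential introduction of the agents}
In \cite{VP}, each new agent meets its predecessor, and the two take adjacent arcs that meet at the predecessor's old center. Write $H_p=\sum_{m=1}^p1/m$. After scaling and a rotation, the resulting configuration \cite[Lemma 3]{VP} is
\begin{equation}\label{eq:init}
x_p^0=\frac N2\Big(H_p-\frac1{p+1}\Big),\quad n_p=p+1\quad(p<N);\qquad x_N^0=\frac N2H_N,\quad n_N=N.
\end{equation}
This is our initial configuration. When comparing the $x_p^0$, we treat them as real numbers.

\begin{lemma}\label{lem:init}
For $N\ge5$, configuration \eqref{eq:init} has the following properties.
\begin{enumerate}
\item[(i)] $0<x_{p+1}^0-x_p^0\le N/(2p)$ for $p\le N-2$, and $x_N^0-x_{N-1}^0=1$.
\item[(ii)] $x_p^0-x_N^0=\frac N2\ln(p/N)+O(N/p)$.
\item[(iii)] Agents $1,2,3,4$ cover $Q$.
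\end{enumerate}
\end{lemma}
\begin{proof}
For $p\le N-2$, the difference in (i) is $N(p+3)/(2(p+1)(p+2))$. The last difference is immediate from \eqref{eq:init}. Part (ii) follows from $H_N-H_p=\ln(N/p)+O(1/p)$. In units of $N$, the first four arcs are $[0,\frac12]$, $[\frac5{12},\frac34]$, $[\frac23,\frac{11}{12}]$ and $[\frac{101}{120},\frac{25}{24}]$, which gives (iii).
\end{proof}

\subsection{Random interaction events}
Agent $i$ knows exactly the agents $1,\dots,n_i$. Pooling knowledge therefore amounts to taking the larger count.

\begin{defn}\label{def:event}
The {\em event} $(i,j)$ is feasible when agents $i\ne j$ touch. Both take the length $\ell=\min(\ell_i,\ell_j)$. Agent $i$ keeps its center. Agent $j$ moves to $x_i+\ell$ if its center was to the right of $x_i$, and to $x_i-\ell$ otherwise. If the centers coincide, the agent with the larger index is regarded as being on the right.
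\end{defn}

Sides are measured along the shorter arc. They are well defined because only agent $1$ can have count $2$, so the centers of touching agents are less than $N/2$ apart.

Each ordered pair $(i,j)$ carries an independent Poisson clock of rate $1$. When the clock rings, the event $(i,j)$ occurs if it is feasible. Each event is thus uniform among those currently feasible. In particular, for any list of $k$ events that can be carried out in succession,
\begin{equation}\label{eq:list}
\PP(\text{the next $k$ events are those of the list})\ge N^{-2k}.
\end{equation}

\begin{remark}
In \cite{VP}, the update is specified only along particular sequences, and no distribution on events is fixed. Definition~\ref{def:event} reproduces the moves in the two theorems of that paper. Its extension to all touching pairs and the uniform distribution are our modeling choices.
\end{remark}

\begin{defn}
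A run started from \eqref{eq:init} is {\em safe} if it is covered at all times, and $P_N$ is the probability that it is safe. We write $\tau$ for the first time at which the configuration is an equipartition, and $\sigma$ for the total time before $\tau$ during which it is covered.
\end{defn}

No event changes an equipartition. On a safe run, $\sigma=\tau$.

\section{Main Results}\label{sec:main}
We first describe how agents of equal length interact. We then show that a safe run must either last unusually long or transport agents unusually fast, which gives the upper bound. The lower bound comes from an explicit family of safe runs.

\subsection{Interaction of agents of equal length}
Let $g(\xi)=\xi(\xi+1)/2$, the number of pairs among $\xi+1$ agents.

\begin{lemma}\label{lem:cells}
Consider a set of agents of common length $\ell=N/n$ that interact only with each other. Cut $Q$ into $n$ cells of the form $[z,z+\ell)$, and assign each agent to the cell containing its center. A cell holding $\xi+1$ agents sends one of them to each neighboring cell at rate $g(\xi)$. There are no other changes of cell.
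\end{lemma}
\begin{proof}
Suppose that $i$ and $j$ touch and $j$ is on the right, so that $x_i\le x_j\le x_i+\ell$. Their cells are equal or adjacent. The event $(i,j)$ puts $j$ in the cell to the right of that of $i$, and $(j,i)$ puts $i$ in the cell to the left of that of $j$. These are changes of cell exactly when the two agents share a cell. Finally, any two agents in one cell touch.
\end{proof}

\begin{defn}
A {\em track} of {\em pitch} $h$ is a set of agents of length $h$ whose centers occupy all of the {\em sites} $z,z+h,\dots,z+mh$ and no other points. One agent at each site, no matter which, is called its {\em tile}. The others are {\em spares}.
\end{defn}

We use two kinds of events to manipulate a track.

\smallskip\noindent{\em Hops.} An event between different sites of a track changes nothing. A site with $\xi$ spares sends a spare a distance $h$ in each direction at rate $g(\xi)$. A spare that hops off an end becomes a new tile. Hops never uncover a point.

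\smallskip\noindent{\em Recruitment.} Let $j$ be an agent outside the track with $\ell_j\ge h$. If $j$ touches a tile $i$, then $(i,j)$ turns $j$ into a spare or a new end tile. If $x_j$ lies between two consecutive sites, say $z\le x_j\le z+h$, we can make $j$ a spare: use the tile at $z$ if $x_j>z$, and the tile at $z+h$ otherwise. Recruitment can uncover only points of the old arc of $j$.

\subsection{Time available and time needed for an equipartition}
\begin{lemma}\label{lem:sigma}
For all $s\ge0$, $\PP(\sigma\ge s)\le2^Ne^{-s}$.
\end{lemma}
\begin{proof}
Let $U_t$ be the number of uninformed agents, and let $\sigma_t$ be the covered time before $\min(t,\tau)$. Suppose that the configuration is covered and $t<\tau$. The union of the informed arcs and the union of the uninformed arcs are nonempty closed sets that cover a circle, so they intersect. Hence $U_t$ falls by one at rate at least $2$. Since $U_t$ never increases, $e^{\sigma_t}2^{U_t}$ is a supermartingale. Thus $\EE e^\sigma\le2^N$, and Markov's inequality applies.
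\end{proof}

The next estimate holds whether or not coverage is maintained.

\begin{lemma}\label{lem:speed}
There are $c,c_0>0$ such that, for all sufficiently large $N$ and $N\le T\le c_0N^2$,
\[
\PP(\tau\le T)\le\exp\big(-cN^2/\sqrt T\big).
\]
\end{lemma}
\begin{proof}
{\em Step 1: a potential.} Let $L=1000$. Call an agent {\em short} if its length is at most $L$, and {\em long} otherwise. Put $y_i=x_i$ for a short agent and $y_i=x_i^0$ for a long one. Define $G$ on $Q$ by $G(x)=(N/2-|x|)^2/N$ for $|x|\le N/2$. Then $0\le G\le N/4$, $|G'|\le1$, and $G''=2/N-2\delta_0$ as a distribution. Set
\[
V=\sum_{i<j}G(y_i-y_j)-22N^2\sum_i\cos\frac{2\pi(y_i-x_N^0)}N .
\]
This function is $140N$-Lipschitz in each $y_i$. By Lemma~\ref{lem:init}(ii), the initial average of the cosines tends to
\[
\int_0^1\cos(\pi\ln s)\,ds=\frac1{1+\pi^2}>\frac1{11}.
\]
Hence $V\le N^3/8-2N^3$ initially, for large $N$. In an equipartition the cosines sum to zero, so $V\ge0$.

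{\em Step 2: the events that matter.} Consider an event between agents whose centers are at distance $d$, and let $\ell$ be the smaller of their lengths. Call the event {\em regular} if both agents are short and $d\le\ell$. The other events are of three types.
\begin{itemize}
\item An event between two long agents leaves $V$ unchanged.
\item An event between a long and a short agent makes the long one short. There are at most $N/L$ such events. Each changes at most two of the $y_i$, and so changes $V$ by at most $140N^2$. Their total contribution is at most $0.14N^3$.
\item An event between short agents with $d>\ell$ moves one agent by $d-\ell\le|\ell_i-\ell_j|/2$ and reduces one length by $|\ell_i-\ell_j|$. These moves add up to at most $NL/2$, and so contribute $O(N^2)$.
\end{itemize}
Let $X_t$ be the sum of the increments of $V$ over the regular events up to time $t$. For large $N$ we conclude that
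\begin{equation}\label{eq:X}
X_\tau\ge N^3\quad\text{whenever }\tau<\infty.
\end{equation}

{\em Step 3: one regular pair.} Let $i$ and $j$ have centers $a$ and $b=a+d$. Their two events move $b$ to $a+\ell$, or $a$ to $b-\ell$. Let $\Delta_1,\Delta_2$ be the corresponding increments of $V$, so that $|\Delta_1|,|\Delta_2|\le140LN$. The trapezoid
\[
\psi(y)=\max\{0,\ \min(\ell-d,\ a+\ell-y,\ y-b+\ell)\},
\]
viewed as a function on $Q$, satisfies
\[
\psi''=\delta_{a+\ell}-\delta_b+\delta_{b-\ell}-\delta_a,\qquad \int\psi=\ell(\ell-d)\le L^2 .
\]
A term $\phi(y_i)+\phi(y_j)$ of $V$ therefore contributes $\int\psi\,\phi''$ to $\Delta_1+\Delta_2$. For the cosine term this is at most $88\pi^2L^2$. For $\phi=G(\cdot-y_k)$ it is at most $2L^2/N-2\psi(y_k)$. The term $G(y_i-y_j)$ does not increase. Thus
\begin{equation}\label{eq:pair}
\Delta_1+\Delta_2\le C-2\sum_{k\ne i,j}\psi(y_k).
\end{equation}

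{\em Step 4: all regular pairs.} Cut $Q$ into half-open cells of length $1/2$, and let $\eta_m$ be the number of short agents in cell $m$. The members of a regular pair are at most $2L+1$ cells apart, so there are at most $C\sum_m\eta_m^2$ regular pairs. Any two short agents in one cell form a regular pair, and their $\psi$ is at least $1/2$ on that cell. Therefore
\[
\sum_{\text{regular pairs}}2\sum_{k\ne i,j}\psi(y_k)\ \ge\ \sum_m\binom{\eta_m}2(\eta_m-2)\ \ge\ \sum_m\Big(\frac{\eta_m^3}2-\frac{3\eta_m^2}2\Big).
\]
Let $N^{-2}\le\lambda\le1/(140LN)$. Use \eqref{eq:pair} and the inequality $e^z-1\le z+z^2$ for $|z|\le1$. With $K=C\lambda N^2$, we obtain
\[
\sum_{\text{regular pairs}}\big(e^{\lambda\Delta_1}+e^{\lambda\Delta_2}-2\big)
\le\lambda\sum_m\eta_m\Big(K\eta_m-\frac{\eta_m^2}2\Big)
\le\frac{\lambda NK^2}2=C_1\lambda^3N^5 ,
\]
where $C_1$ is an absolute constant. Hence $\exp(\lambda X_t-C_1\lambda^3N^5t)$ is a supermartingale. Stopping it at $\min(\tau,T)$ and using \eqref{eq:X} gives
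\[
\PP(\tau\le T)\le\exp(-\lambda N^3+C_1\lambda^3N^5T).
\]
Take $\lambda=1/(N\sqrt{2C_1T})$. This is admissible for large $N$ when $N\le T\le N^2/(2C_1)$, and the exponent becomes $-\lambda N^3/2$.
\end{proof}

\subsection{Sweeping spares along a track}
For the lower bound, we must drive all the spares of a track to one end before any harmful event occurs. Meanwhile, the spares of other tracks must stay away from the ends of those tracks. The following definition isolates this task.

\begin{defn}\label{def:sweep}
A {\em sweep chain} with parameter $\kappa$ is a finite continuous-time Markov chain with two absorbing states, {\em success} and {\em failure}. Every other state specifies disjoint integer intervals in $[1,4N]$ and the positions of at most $N$ particles in them. One interval is {\em active}; its left end is fixed, and it holds at least one particle. Any others are {\em passive}; they are fixed and have at least $N^{2/3}$ sites each. The transitions are as follows.
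\begin{enumerate}
\item[(i)] A site holding $\xi$ particles sends one to each neighboring site at rate $g(\xi)$.
\item[(ii)] A hop out of the right end of the active interval is {\em served} with probability at least $N^{-\kappa}$, and otherwise leads to failure. A served hop leads to success, or to a state in which that particle has been deleted or placed in a passive interval and the other particles are unmoved.
\item[(iii)] Every other hop out of an interval leads to failure. In addition, the chain jumps to failure at a rate of at most $\kappa$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:sweep}
For every $\kappa$ there is a $C$ such that, for all sufficiently large $N$, a sweep chain started in any non-absorbing state succeeds with probability at least $\exp(-CN^{4/3})$.
\end{lemma}
\begin{proof}
{\em Step 1: a test function.} Put
\[
w=N^{2/3},\quad v=N^{-1/3},\quad\beta=N^{-5/3},\quad\theta=\frac{\pi}{2w},\quad\Lambda=e^{5N^{1/3}},\quad M=e^{2N^{4/3}}.
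\]
Let $F(y)$ equal $0$ for $y\le0$, $\sin\theta y$ for $0\le y\le w$, and $1$ for $y\ge w$. We attach a function $f_t$ to each interval:
\[
f_t(x)=\begin{cases}
F(x-a-vt)&\text{for the active interval, with left end }a+1,\\[2pt]
\sin\dfrac{\pi(x-a)}{b-a}&\text{for a passive interval }\{a+1,\dots,b-1\}.
\end{cases}
\]
The first of these acts as a wall advancing at speed $v$. In a state with particles at $z_1,z_2,\dots$, of which $m\ge1$ are in the active interval, define
\begin{equation}\label{eq:u}
u_t=\Lambda^{-m}e^{\beta W}\prod_if_t(z_i)^2,\qquad W=\sum_{i<j}|z_i-z_j|,
\end{equation}
where each particle uses the function of its own interval. Since $W\le2N^3$, this is at most $M/\Lambda$. Set $u_t=M$ at success and $u_t=0$ at failure. Then $u_t$ is continuously differentiable in $t$. Writing $\mathcal L$ for the generator, we claim that
\begin{equation}\label{eq:sub}
(\partial_t+\mathcal L)u_t\ge-Cu_t .
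\end{equation}
This is clear in the absorbing states. Where $u_t=0$, we have $\partial_tu_t=0$ and $\mathcal Lu_t\ge0$. So consider a non-absorbing state with $u_t>0$.

{\em Step 2: hops out of an interval.} Let $u'$ be the value of formula \eqref{eq:u} just after such a hop, with the particle still assigned to its old interval. For the hops in (iii), $u'=0$, which is the value at failure.

Now consider a served hop. Deleting or relocating the particle reduces $m$ by one and reduces $W$ by at most $4N^2$. Also, $f_t\le1$ everywhere and $f_t\ge1/(3N)$ on passive intervals. The new value is therefore at least $\Lambda e^{-4N^{1/3}}(3N)^{-2}u'\ge N^\kappa u'$ for large $N$. The same holds at success, since $M\ge\Lambda u'$. So the expected value after a hop of type (ii) is at least $u'$. In bounding $\mathcal Lu_t$ from below, we may thus use formula \eqref{eq:u} after every hop.

{\em Step 3: hops from one site.} Let site $x$ hold $\xi\ge1$ particles, and put $\alpha_\pm=f_t(x\pm1)/f_t(x)-1$. Then
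\begin{equation}\label{eq:alpha}
\alpha_++\alpha_-\ge-\pi^2/w^2 .
\end{equation}
Indeed, on a passive interval the left side equals $2\cos(\pi/(b-a))-2$. On the active interval, write $y=x-a-vt>0$. If $y<w$, then $F(y\pm1)\ge\sin(\theta y\pm\theta)$, so the left side is at least $2\cos\theta-2$. If $y\ge w$, it is at least $\cos\theta-1$.

A hop to the right or left changes $W$ by $\xi-1\pm D$, where $D$ is the number of particles to the left of $x$ minus the number to the right. Put $\gamma=\beta D$, so that $|\gamma|\le1/w$. The contribution of $x$ to $\mathcal Lu_t/u_t$ is at least
\[
g(\xi)\big(e^{\beta(\xi-1)}S-2\big),\qquad S=e^{\gamma}(1+\alpha_+)^2+e^{-\gamma}(1+\alpha_-)^2 .
\]
Expand the squares in $S$. Use \eqref{eq:alpha} together with $e^\gamma+e^{-\gamma}\ge2$, $|e^{\pm\gamma}-1|\le2/w$, $e^{\pm\gamma}\ge1/2$ and $4|\alpha|/w\le\alpha^2/4+16/w^2$. This gives
\[
S\ge2-\frac{2\pi^2}{w^2}+\sum_{\pm}\Big(\frac{\alpha_\pm^2}2-\frac{4|\alpha_\pm|}w\Big)\ge2-\frac{52}{w^2}+\frac{\alpha_+^2}4 .
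\]
In particular $S\ge1$, so $e^{\beta(\xi-1)}S\ge S+\beta(\xi-1)$. The contribution of $x$ is therefore at least
\begin{equation}\label{eq:site}
\frac{(\xi\alpha_+)^2}8+g(\xi)\Big(\beta(\xi-1)-\frac{52}{w^2}\Big).
\end{equation}
The second term is negative only if $\xi-1<52N^{1/3}$, and then $g(\xi)\le27N^{1/3}\xi$. There are at most $N$ particles, so the second terms sum to at least $-52\cdot27\,N^{4/3}/w^2=-1404$.

{\em Step 4: motion of the wall.} Only active sites with $0<y<w$ contribute to $\partial_tu_t/u_t$. There are at most $w+1$ of them, and each contributes $-2v\xi F'(y)/F(y)$. From $F(y+1)\ge\sin(\theta y+\theta)$ we get
\[
\alpha_+\ge\cos\theta-1+\frac{\sin\theta}\theta\,\frac{F'(y)}{F(y)},
\qquad\text{and hence}\qquad\frac{F'(y)}{F(y)}\le2\alpha_++\theta^2 .
\]
Together with the first term of \eqref{eq:site}, such a site contributes at least
\[
\frac{(\xi\alpha_+)^2}8-4v\xi\alpha_+-2v\theta^2\xi\ \ge\ -32v^2-2v\theta^2\xi .
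\]
Since $v^2w=1$ and $v\theta^2N=O(1)$, these terms sum to at least $-C$. The additional jumps to failure contribute at least $-\kappa$. This proves \eqref{eq:sub}.

{\em Step 5: conclusion.} By \eqref{eq:sub}, $e^{Ct}u_t$ is a submartingale along the chain. At time $T=4N/v=4N^{4/3}$, the function $f_T$ vanishes on the active interval, so $u_T=0$ except at success. Initially $f_0\ge1/(3N)$ at every particle, so $u_0\ge\Lambda^{-N}(3N)^{-2N}$. Thus
\[
\PP(\text{success})\ge M^{-1}e^{-CT}\Lambda^{-N}(3N)^{-2N}\ge\exp(-C'N^{4/3}).\qedhere
\]
\end{proof}

\subsection{Construction of safe runs}
Algorithm~\ref{alg:safe} outlines the runs used for the lower bound. It specifies an event in the random model; the agents themselves follow Definition~\ref{def:event} throughout.

\begin{algorithm}[htb]
\caption{Outline of a safe run}\label{alg:safe}
\begin{algorithmic}
\REQUIRE Configuration \eqref{eq:init}, with $N$ large
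\STATE Arrange all agents but one in three overlapping tracks
\STATE Sweep the spares of track $1$ into track $2$
\STATE Sweep the spares of track $2$ into track $3$, which consists of the informed agents
\STATE Sweep the spares of track $3$ to its right end, extending it over tracks $1$ and $2$
\STATE Fill the last $100$ sites under the arc of the agent that was set aside
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tracks}
For all sufficiently large $N$, there is a list of $O(N)$ events that preserves coverage and takes \eqref{eq:init} to a configuration with the following properties.
\begin{enumerate}
\item[(i)] All agents but one belong to three tracks, with pitches $h_1=N/\lfloor N/4\rfloor$, $h_2=N/\lfloor N/2\rfloor$ and $h_3=1$. Each track has at least one spare and spans a length between $0.3N$ and $0.35N$.
\item[(ii)] The tracks run around $Q$ from left to right in the cyclic order $1,2,3$. The rightmost site of each lies between the end sites of the next, within $O(1)$ of the left end of the latter.
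\item[(iii)] The remaining agent, called the {\em umbrella}, has length at most $10^4$. It covers every point within distance $200$ of the leftmost site of track $3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I_1,I_2,I_3$ be the sets of integers in
\[
[N/e^2,\ N/4-1],\qquad[N/4,\ N/2-1],\qquad[N/2,\ N].
\]
The last agent of $I_r$ has length $h_r$, and the others are at least as long. By Lemma~\ref{lem:init}(i), consecutive centers in $I_r$ are at most $h_r$ apart; for $r=1$, note that $e^2/2<4$.

Start track $r$ with the last agent of $I_r$. Suppose that its leftmost site is $z$ and that some initial center of $I_r$ is less than $z$. The largest such center lies in $[z-h_r,z)$, and its agent has not yet been used. The tile at $z$ recruits this agent to the site $z-h_r$. Repeat until all initial centers of $I_r$ lie between the end sites, and then recruit the rest of $I_r$ as spares.

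By Lemma~\ref{lem:init}(ii), the tracks span lengths $(1-\ln2)N$, $\frac12N\ln2$ and $\frac12N\ln2$, up to $O(1)$. The left end of each is within $O(1)$ of the right end of its cyclic predecessor. Up to $O(1)$, their numbers of spares are
\[
\Big(\frac{\ln2}4-e^{-2}\Big)N,\qquad\frac{1-\ln2}4\,N,\qquad\frac{1-\ln2}2\,N,
\]
all of which exceed $N/30$. Hop $O(1)$ spares off the left end of each track until (ii) holds. This takes $O(N)$ events. Agents $1$ to $4$ have not yet been used, so coverage has been preserved by Lemma~\ref{lem:init}(iii). From now on, the tiles alone cover $Q$.

Let $z_*$ be the leftmost site of track $3$. As $p$ runs through $[N/10^4,N/10^3]$, the center $x_p^0$ advances by more than $N$, because $\ln10>2$. So, modulo $N$, the point $z_*$ lies between two consecutive centers $x_p^0$ and $x_{p+1}^0$ from this range. Choose the nearer of these two agents as the umbrella. Its arc extends beyond $z_*$ on both sides by at least $N/(2p+4)-N/(4p)\ge200$.

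Finally, recruit every other unused agent as a spare. An agent $p<N/e^2$ has length greater than $7$, so any track whose end sites enclose its center can recruit it. An agent whose index falls between $I_r$ and $I_{r+1}$ has length at least $h_{r+1}$, and its center lies between the end sites of track $r+1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N$ lazy agents start from \eqref{eq:init} and interact by uniformly random events as in Definition~\ref{def:event}. There are absolute constants $c,C>0$ such that, for all sufficiently large $N$,
\[
\exp(-CN^{4/3})\le P_N\le\exp(-cN^{4/3}).
\]
For each such $N$, some finite sequence of events reaches an equipartition without loss of coverage.
\end{theorem}
\begin{proof}
On a safe run $\sigma=\tau$. Lemmas~\ref{lem:sigma} and \ref{lem:speed} therefore give
\[
P_N\le\PP(\tau\le N^{4/3})+\PP(\sigma\ge N^{4/3})\le e^{-cN^{4/3}}+2^Ne^{-N^{4/3}},
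\]
which proves the upper bound. For the lower bound, we follow Algorithm~\ref{alg:safe}.

{\em Step 1: preparation.} Begin with the events of Lemma~\ref{lem:tracks}. The {\em core} of a track consists of all its sites except the first $B$ and the last $B$. Choose the constant $B>2\cdot10^4$ so large that an agent at a core site touches only members of its own track. Hop every spare into the core of its track. So far we have prescribed $O(N)$ events, which by \eqref{eq:list} occur with probability at least $N^{-CN}$.

Call an event {\em foreign} if its two agents are not in the same track. While all spares are in cores, foreign events involve only the umbrella and tiles within distance $O(1)$ of the end of a track. Their total rate is therefore $O(1)$.

We now perform three sweeps, with the cores of tracks $1$, $2$ and $3$ active in turn. The cores of higher-numbered tracks are passive. We number the core sites by disjoint integer intervals in $[1,4N]$ and take the spares as particles. When a spare leaves the active core on the right, we require the next events to be a prescribed list of length $O(1)$, called its service, and we declare failure if they are not. Outside services, we declare failure at any foreign event and at any other exit from a core. We delete the time spent in services. By \eqref{eq:list} and the strong Markov property, each sweep described below is then a sweep chain, with an absolute constant $\kappa$.

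{\em Step 2: the first two sweeps.} Let track $r\in\{1,2\}$ be active. To serve a spare, hop it to the rightmost site of track $r$, recruit it as a spare of track $r+1$, and hop it into the core of that track. By Lemma~\ref{lem:tracks}(ii), this takes $O(1)$ events. The tiles are unchanged, so coverage is preserved. The sweep succeeds when the last spare of track $r$ has been served. After both sweeps, only track $3$ has spares.

{\em Step 3: the third sweep.} Let $J$ be the open arc not covered by track $3$, and let the integer $R$ be its length. Call a tile of track $1$ or $2$ {\em buried} if its arc misses $J$. The center of a buried tile lies between the end sites of track $3$, so the tile can be recruited as a spare with no loss of coverage. Before the sweep, recruit the $O(1)$ buried tiles and hop them into the core.

To serve a spare, hop it off the right end of track $3$, which reduces $R$ by one. Recruit any tiles that become buried, and hop them off the right end as well. Continue until no buried tile and no spare outside the core remains. If $R$ reaches $100$ at any point, stop and declare success. All these events preserve coverage.

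We check the requirements of Definition~\ref{def:sweep}. Tracks $1$ and $2$ have pitch at least $2$ and overlap in a length $O(1)$. So a service that adds $k$ sites buries at most $k/2+O(1)$ tiles. It must bury at least $k-1$, and hence $k=O(1)$. Each newly buried tile is within $O(1)$ of the right end, so a service has $O(1)$ events. Between services, every uninformed agent meets $J$ and has length at most $10^4$. It therefore touches no agent in the growing core, and the rate of foreign events remains $O(1)$.

We must also check that spares remain while $R>100$. Track $3$ has $N-R$ tiles, so it has $R-U$ spares, where $U$ is the number of uninformed agents. Between services, if $J$ meets no tile of track $1$, then $U\le R/2+3$, counting the umbrella. Otherwise $R\ge N/4$ and $U\le R/2+O(1)$. In both cases $R-U>0$.

{\em Step 4: the last sites.} Now $R=100$. The left end of track $3$ has not moved, so the umbrella covers the closure of $J$. Track $3$ and the umbrella thus cover $Q$ without help from the other uninformed agents, all of which are tiles of track $2$.

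While $R\ge2$, proceed as follows. If track $3$ has a spare, hop it off the right end. If not, exactly $R-1$ tiles of track $2$ remain. Their closed arcs have disjoint interiors and total length at least $2(R-1)\ge R$, so they cannot all lie in the open arc $J$. One of them therefore touches track $3$, and we recruit it.

After $O(N)$ events, $R=1$ and only the umbrella is uninformed. Let $z$ be the midpoint of $J$. The umbrella touches the tiles at $z-1$ and $z+1$, and its center is to the right of the first or to the left of the second. The corresponding tile recruits it to $z$. The result is an equipartition, and coverage has never been lost.

By \eqref{eq:list}, Lemma~\ref{lem:sweep} and the strong Markov property, all four steps are completed with probability at least $N^{-CN}\exp(-3CN^{4/3})$. This proves the lower bound and the last assertion.
\end{proof}

\section{Recovery from a Loss of Coverage}\label{sec:recover}
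By Theorem~\ref{thm:main}, a large team is almost certain to lose coverage. We now use Lemma~\ref{lem:cells} to show that coverage returns.

\begin{theorem}\label{thm:recover}
In the model of Theorem~\ref{thm:main}, there are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(i)] For every $N\ge3$, $\EE\tau\le CN^4\ln N$. Once all agents are informed, the expected remaining time is at most $CN^2\ln N$.
\item[(ii)] For all sufficiently large $N$, with probability at least $1-e^{-cN}$, we have $\tau\ge cN^2$ and $\sigma\le N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from Lemma~\ref{lem:sigma} with $s=N$ and Lemma~\ref{lem:speed} with $T=c_0N^2$.

For (i), start from any reachable configuration and group the agents into classes by count. Suppress all events between different classes. The resulting process agrees with the true one until the first such event. For each agent $i$, use its starting center to cut $Q$ into the cells $[x_i+k\ell_i,\,x_i+(k+1)\ell_i)$, and call this a {\em grid} of its class. By Definition~\ref{def:event}, every center remains a cell endpoint in some grid of its class.

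Fix a grid, and place $\xi$ tokens in each cell that holds $\xi+1$ agents of the class. When an agent changes cell, move a uniformly chosen token with it. The token vanishes if it reaches an empty cell. By Lemma~\ref{lem:cells}, occupied cells stay occupied, and a token jumps in each direction at the same rate $g(\xi)/\xi\ge1$.

Follow one token until it vanishes or no cell is empty. Until then, its net displacement is at most $N$ cells, since otherwise it would have visited them all. Its squared displacement minus $2t$ is a submartingale, so the expected duration is at most $N^2/2$ from any state. By Markov's inequality and the Markov property, the duration exceeds $kN^2$ with probability at most $2^{-k}$, for each integer $k\ge1$. There are at most $N^2$ tokens over all grids. By a union bound, the time $T_*$ after which each grid has either no token or no empty cell satisfies $\EE T_*\le CN^2\ln N$.

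Consider, after time $T_*$, a class of $m$ agents with count $n$ and length $\ell$. If $m\le n$, none of its grids has a token. Its arcs then have disjoint interiors, because two centers $x\le x'<x+\ell$ would share the cell $[x,x+\ell)$ of some grid. If $m>n$, none of its grids has an empty cell. The class then covers $Q$, because a gap larger than $\ell$ between a center $x$ and the preceding center would leave the cell $[x-\ell,x)$ empty.

If all agents are informed, then $m=n=N$ and we have an equipartition at time $T_*$. Otherwise there are at least two classes, and at every time after $T_*$ two agents of different classes touch. This is clear if one class covers $Q$. If none does, it holds because the lengths sum to more than $N$, while arcs within a class have disjoint interiors. The first event between classes therefore occurs in expected time at most $\EE T_*+1/2$. Each such event increases $\sum_in_i$, which is at most $N^2$. Summing over these events proves (i).
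\end{proof}

\section{Concluding Discussion}
For sequentially introduced lazy agents on a circle, under the random events of Sec.~\ref{sec:prelim}, uninterrupted coverage has probability $\exp(-\Theta(N^{4/3}))$. The failures found in \cite{VP} are thus typical of large teams, although they are not forced. Knowledge spreads through a covered configuration in time $O(N)$, whereas redistributing the agents normally takes at least order $N^2$. A test that inspects only the final configuration would miss the problem, since the final configuration is almost surely an exact equipartition.

Several questions remain. We have not shown that $N^{-4/3}\ln P_N$ converges, and our construction does not decide whether a safe sequence exists for every moderate $N$. The expected time to equipartition is located only between the orders $N^2$ and $N^4\ln N$. Lemma~\ref{lem:speed} uses the fact that either member of a pair is equally likely to move, so it does not cover a rule in which the better informed agent always stays. Finally, Theorem~\ref{thm:recover} shows that no altruism is needed for convergence along almost every random sequence in our model. It does not settle the question in \cite{VP} about a schedule of altruism that works for every sufficiently rich sequence.

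\end{document}
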